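# Damped Newton-min 3-cycles and the complexity of P-matrix complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nondegenerate matrix $M$ is known to be a **P**-matrix if and only if the Newton-min algorithm has no 2-cycle on the problems $0\leqslant x\perp(Mx+q)\geqslant0$. We show that excluding also 3-cycles, in a robust sense, makes these problems tractable. Suppose that $M$ is an integer **P**-matrix and that the *damped* Newton-min algorithm has no 3-cycle, whatever the vector $q$, the stepsize, and the signed diagonal scaling of $M$. Then an interior point method solves the problem in polynomial time for every integer $q$. Only a special family of 3-cycles has to be excluded, and its absence amounts to $\beta(M)=1$ for an explicit scale-invariant number $\beta(M)$. For an arbitrary integer **P**-matrix, the running time is polynomial in $\beta(M)$ and the input size. There are matrices with $\beta(M)=1$ whose optimized handicap is exponential in their encoding length.

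**Key-words:** Condition number, cycle, damped Newton-min algorithm, handicap, linear complementarity problem, **P**-matrix, polynomial algorithm.

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider the *linear complementarity problem*

$$\mathrm{LCP}(M,q):\qquad 0\leqslant x\perp w\geqslant0,\qquad\text{where } w:=Mx+q .$$

Inequalities and the operator "min" act componentwise. We write $[\![1,n]\!]:=\{1,\dots,n\}$, and $M_{IJ}$ is the submatrix of $M$ with rows in $I$ and columns in $J$. The matrix $M$ is *nondegenerate* if none of its principal minors vanishes. It is a **P**-*matrix* ($M\in\mathbf P$) if they are all positive, which holds exactly when the problem has a unique solution for every $q$ [18, 6; 1958].

Whether this solution can be computed in polynomial time is an old open question. The answer is positive for hidden **M**-matrices [15; 1976], for their transposes [16; 1985], and for Hessenberg **P**-matrices [8; 2012]. It is also positive when the *handicap* $\kappa(M)$ is polynomially bounded [12; 1991]. This number is the least $\kappa\geqslant0$ such that, for every $x$, the sum of the absolute values of the negative products $x_i(Mx)_i$ is at most $1+4\kappa$ times the sum of the positive ones. The best bounds of this kind depend on the *optimized handicap* $\kappa^\star(M)$, the infimum of $\kappa(\Theta M)$ over the positive diagonal matrices $\Theta$ [7, 14; 2026].

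Ben Gharbia and Gilbert [3, 4; 2013-2019] proved that a nondegenerate $M$ is in $\mathbf P$ if and only if, for every $q$, the Newton-min algorithm does not cycle between two points. They asked whether the absence of longer cycles also has a simple algebraic description, and whether it makes the algorithm polynomial, as happens for **M**-matrices [11; 2004]. One cannot expect convergence alone to make the Newton-min iteration itself fast. Indeed, policy iteration is a form of it [5; 2009] that always converges, yet may need exponentially many steps with two actions per state [20; 2026]. There remains the question of whether the absence of cycles makes the *problem* easy.

This paper gives a positive answer, provided the absence of cycles persists under damping and under signed diagonal scalings of $M$. Only cycles of length 2 and 3 need to be excluded (corollary 5.3). The proof has three parts.

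- The absence of certain 3-cycles is characterized by inequalities between principal pivotal transforms of $M$, which define a number $\beta(M)\geqslant1$ (section 3).
- These inequalities make the worst-case influence of one index on another a transitive relation, up to a factor $8n^2\beta(M)$ (section 4).
- This transitivity yields an algorithm that is polynomial in $\beta(M)$ and the input size (section 5).

The result does not follow from the bounds based on the optimized handicap (proposition 3.3). It does not settle the case where only the undamped algorithm on the unscaled matrix is assumed to converge.

## 2 The damped Newton-min algorithm

Let $M$ be nondegenerate. For $I\subseteq[\![1,n]\!]$, we denote by $I^c$ its complement and by $I\triangle J$ its symmetric difference with $J$. The *node* $x^{(I)}$ is the point defined by $x_{I^c}=0$ and $w_I=0$. An index $l$ is *infeasible* at $x$ if $\min(x_l,w_l)<0$. The *damped Newton-min algorithm* with stepsize $\alpha\in(0,1]$ is the iteration

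$$x^+=(1-\alpha)\,x+\alpha\,x^{(I(x))},\qquad I(x):=\{l: x_l>w_l\}. \tag{2.1}$$

The plain algorithm [1, 2; 1984-2012] corresponds to $\alpha=1$. Damping was studied in [9; 1990].

A *signed scaling* of $M$ is a matrix $\Theta EME$, where $\Theta$ is positive diagonal and $E$ is diagonal with entries $\pm1$. The factor $\Theta$ changes the units of $w$. The factor $E$ replaces the nonnegative orthant by another orthant. Both preserve $\mathbf P$, so that the absence of 2-cycles of the plain algorithm automatically extends to all the signed scalings. For 3-cycles, we make this invariance part of the assumption.

A *3-cycle* of (2.1) consists of three distinct points $X^1\to X^2\to X^3\to X^1$; the exponent is taken modulo 3. Its index sets are $K_t:=I(X^t)$. We also call *exchange cycle* a triple of index sets $(K_1,K_2,K_3)$ such that, for each $t$, all the indices of $K_t\triangle K_{t+1}$ are infeasible at $x^{(K_t)}$. Such a triple is a cycle of a block pivoting method [10; 1994] that may exchange any set of infeasible indices. A cycle of either kind is said to be *narrow* if $|K_t\triangle K_{t+1}|=2$ for some $t$.

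Given $I$, let $y:=(x_I,w_{I^c})$ and $v:=(w_I,x_{I^c})$, with components kept in their natural order. The equation $w=Mx+q$ can be written

$$y=M^Iv+p, \tag{2.2}$$

where $q\mapsto p$ is a linear bijection and $M^I$ is the *principal pivotal transform* of $M$ on $I$. The following facts are standard [6]. There holds $(M^I)^A=M^{I\triangle A}$, and $M^I\in\mathbf P$ when $M\in\mathbf P$. If $J\cap F=\varnothing$, then $M^J_{FF}=M_{FF}-M_{FJ}M_{JJ}^{-1}M_{JF}$. If $J\subseteq F$, then $M^J_{FF}=(M_{FF})^J$.

We shall use several times the next elementary lemma.

> **Lemma 2.1 (averaging)** *Let $M\in\mathbf P$, let $F$ and $A$ be disjoint index sets, and let $\delta\in\mathbb R^A_+$. Set*
> $$Z:=M_{FF}-M_{FA}(M_{AA}+\operatorname{Diag}\delta)^{-1}M_{AF}.$$
> *There are weights $\lambda_J\geqslant0$, $J\subseteq A$, with sum $1$, such that every minor of $Z$ is the $\lambda$-average of the corresponding minors of the matrices $M^J_{FF}$. In particular, this holds for the entries of $Z$, and $Z\in\mathbf P$.*

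PROOF. One has $\det(M_{AA}+\operatorname{Diag}\delta)=\sum_{J\subseteq A}\det M_{JJ}\prod_{l\in A\setminus J}\delta_l$. Take $\lambda_J$ proportional to the term of index $J$. By Schur's formula, a minor of $Z$ multiplied by this determinant is the determinant of $M_{AA}+\operatorname{Diag}\delta$ bordered by the corresponding rows and columns of $M$. Expand the latter in $\delta$ in the same way and apply Schur's formula to each term. □

## 3 An algebraic characterization of the absence of narrow 3-cycle

For $M\in\mathbf P$, define

$$\beta(M):=\max\left(1,\ \max\ \frac{M^J_{ij}\,M^I_{ji}}{M^J_{ii}\,M^I_{jj}}\right), \tag{3.1}$$

where the inner maximum is over the indices $i\neq j$ and the sets $I$ and $J$ such that $i,j\notin I\triangle J$. For $I=J$, the ratio is less than 1 by **P**-matricity. Thus $\beta(M)=1$ means that a principal minor of order 2 stays nonnegative when its two rows are taken from two different transforms.

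> **Lemma 3.1 (four inequalities)** *Let $M\in\mathbf P$ and $\beta:=\beta(M)$. Let $F=\{i,j\}$ be disjoint from $I\triangle J$, and set $T:=M^J_{FF}$ and $S:=M^I_{FF}$. Then*
> $$T_{ij}S_{ji}\leqslant\beta\min(T_{ii}S_{jj},\,T_{jj}S_{ii})\qquad\text{and}\qquad -T_{ij}S_{ji}\leqslant\beta\min(\det S,\,\det T). \tag{3.2}$$
> *Furthermore, $\beta$ is the least number $\geqslant1$ for which (3.2) holds whenever $I$ and $J$ are disjoint from $F$, and it is invariant under signed scalings.*

PROOF. With the indices in the order $(i,j)$, the transforms of $T$ on $\{i\}$, $\{j\}$, and $F$ are

$$\frac1{T_{ii}}\begin{pmatrix}1&-T_{ij}\\T_{ji}&\det T\end{pmatrix},\qquad \frac1{T_{jj}}\begin{pmatrix}\det T&T_{ij}\\-T_{ji}&1\end{pmatrix},\qquad \frac1{\det T}\begin{pmatrix}T_{jj}&-T_{ij}\\-T_{ji}&T_{ii}\end{pmatrix},$$

and similarly for $S$. Hence the ratios in (3.1) for the pairs $(I\triangle A,J\triangle A)$, with $A=\varnothing$, $\{i\}$, $\{j\}$, $F$, are respectively

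$$\frac{T_{ij}S_{ji}}{T_{ii}S_{jj}},\qquad\frac{-T_{ij}S_{ji}}{\det S},\qquad\frac{-T_{ij}S_{ji}}{\det T},\qquad\frac{T_{ij}S_{ji}}{T_{jj}S_{ii}}. \tag{3.3}$$

This gives the first two claims. A signed scaling multiplies the rows and columns of $T$ and $S$ by the same nonzero factors, since $I$ and $J$ agree on $F$. These factors cancel in (3.1). □

> **Theorem 3.2 (no narrow 3-cycle)** *For $M\in\mathbf P$, the following conditions are equivalent:*
>
> *(i) $\beta(M)=1$,*
>
> *(ii) for any signed scaling of $M$ and any $q$, there is no narrow exchange cycle,*
>
> *(iii) for any signed scaling of $M$, any $q$, and any $\alpha\in(0,1)$, the damped Newton-min algorithm has no narrow 3-cycle.*
>
> *When they fail, (iii) fails for every $\alpha<1$ sufficiently close to $1$.*

PROOF. $[(i)\Rightarrow(ii)]$ By the invariance of $\beta$, it suffices to show that a narrow exchange cycle for $M$ itself forces $\beta(M)>1$. Let $I$ be the set of indices lying in at least two of the $K_t$'s, and set $A_t:=K_t\triangle I$ and $N:=M^I$. The $A_t$'s are disjoint and $K_t\triangle K_{t+1}=A_t\cup A_{t+1}$.

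In the coordinates (2.2), the node $x^{(K_t)}$ is a pair $(v^t,y^t)$, where $v^t$ vanishes outside $A_t$ and $y^t$ vanishes on $A_t$. The indices of $A_t$ are infeasible at the nodes $t$ and $t-1$, so that $v^t_{A_t}<0$ and $y^{t-1}_{A_t}<0$. Hence $y^{t-1}_{A_t}=D_tv^t_{A_t}$ for a positive diagonal matrix $D_t$. Since $y^{t-1}-y^t=N(v^{t-1}-v^t)$, we get

$$(N_{A_tA_t}+D_t)\,v^t_{A_t}=N_{A_tA_{t-1}}\,v^{t-1}_{A_{t-1}}. \tag{3.4}$$

The matrix on the left is nonsingular, so $A_t\neq\varnothing$ implies $A_{t-1}\neq\varnothing$. The three sets are therefore nonempty. By narrowness, we may assume that $A_1=\{j\}$ and $A_3=\{i\}$. With $A:=A_2$, the three equations (3.4) give

$$N_{ji}\;N_{iA}(N_{AA}+D_2)^{-1}N_{Aj}=(N_{ii}+D_3)(N_{jj}+D_1)>N_{ii}N_{jj}.$$

By lemma 2.1, $N_{iA}(N_{AA}+D_2)^{-1}N_{Aj}$ is an average of the numbers $N_{ij}-N^B_{ij}$, $B\subseteq A$. So there is a set $J=I\triangle B$ such that

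$$N_{ji}\,(N_{ij}-M^J_{ij})>N_{ii}N_{jj}. \tag{3.5}$$

In the notation of lemma 3.1, this reads $-T_{ij}S_{ji}>\det S$. Hence $\beta(M)>1$.

$[(ii)\Rightarrow(iii)]$ Consider a step (2.1) with $\alpha\in(0,1)$. If $l$ leaves the index set, the affine function $x_l-w_l$ is positive at $x$ and nonpositive at $x^+$. It is then negative at the node $x^{(I(x))}$, where $w_l=0$. If $l$ enters the index set, the same function is positive at that node, where $x_l=0$. In both cases $l$ is infeasible at the node. The index sets of a narrow 3-cycle thus form a narrow exchange cycle.

$[(iii)\Rightarrow(i)]$ Suppose that $\beta(M)>1$. Since pivoting on $\{i\}$ exchanges the first two ratios in (3.3), the second one exceeds 1 for some $i$, $j$, $I$, and $J$. This is (3.5) with $N:=M^I$. With $A:=I\triangle J$, it reads $N_{ji}N_{iA}N_{AA}^{-1}N_{Aj}>N_{ii}N_{jj}$.

1) *The nodes.* For $\varepsilon>0$, define $v^1$, $v^2$, and $v^3$, vanishing outside $\{j\}$, $A$, and $\{i\}$ respectively, by

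$$v^1_j:=1,\qquad v^2_A:=(N_{AA}+\varepsilon\,\mathrm{Id})^{-1}N_{Aj},\qquad v^3_i:=\frac{N_{iA}v^2_A}{N_{ii}+\varepsilon}.$$

Fix $\varepsilon$ so small that $N_{ji}v^3_i>N_{jj}$. Let $A_t$ be the support of $v^t$. These sets are nonempty and disjoint, with $A_1=\{j\}$ and $A_3=\{i\}$.

Set $p_{A_t}:=-(Nv^t)_{A_t}$ and $y^t:=Nv^t+p$. For $l\notin A_1\cup A_2\cup A_3$, take $p_l$ so large that $y^t_l>0$ for all $t$. Let $q$ correspond to $p$ in (2.2). Since $y^t_{A_t}=0$, the pair $(v^t,y^t)$ is the node $x^t:=x^{(I\triangle A_t)}$. Moreover

$$y^1_{A_2}=\varepsilon v^2_{A_2},\qquad y^2_i=\varepsilon v^3_i,\qquad y^3_j=N_{ji}v^3_i-N_{jj}>0 .$$

Set $E_{ll}:=-\operatorname{sign}v^t_l$ for $l\in A_t$, and $E_{ll}:=1$ for the other indices. Then

$$E_{ll}\,v^t_l<0\qquad\text{and}\qquad E_{ll}\,y^{t-1}_l<0\qquad\text{for } l\in A_t. \tag{3.6}$$

2) *The cycle.* Let $r:=1-\alpha$. Set $\Theta_{ll}:=r^{3/2}$ for $l\notin I$ and $\Theta_{ll}:=r^{-3/2}$ for $l\in I$. We consider $\mathrm{LCP}(\Theta EME,\Theta Eq)$, whose nodes are the points $Ex^{(K)}$. Its index set $K$ at a point $Ex$ is determined by the affine functions

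$$\zeta_l(x):=E_{ll}\,(r^{-3/2}v_l-y_l).$$

Indeed, $l\in K\triangle I$ if $\zeta_l(x)>0$, and $l\notin K\triangle I$ if $\zeta_l(x)<0$. The points

$$X^t:=\frac{x^{t-1}+r\,x^{t-2}+r^2x^t}{1+r+r^2}$$

satisfy $X^{t+1}=(1-\alpha)X^t+\alpha x^t$. For $l\in A_t$, the values of $(1+r+r^2)\zeta_l$ at $X^t$, $X^{t+1}$, and $X^{t+2}$ are, as $r\downarrow0$,

$$-E_{ll}y^{t-1}_l+O(r^{1/2}),\qquad r^{-3/2}E_{ll}v^t_l+O(1),\qquad r^{-1/2}E_{ll}v^t_l+O(1).$$

By (3.6), the first one is positive and the other two are negative for small $r$. For $l$ outside the $A_t$'s, $\zeta_l$ is negative at the three nodes, hence at the $X^t$'s. The index set at $EX^t$ is therefore $I\triangle A_t$, and the points $EX^t$ form a narrow 3-cycle. □

Here are some examples. The classical cyclic matrix of order 3 (see [19, 2]), with unit diagonal, $M_{21}=M_{32}=M_{13}=a>0$, and zero entries elsewhere, has $\beta\geqslant a^3$. On the other hand, $\beta=1$ in the next three cases, where we check (3.2) for $I$ and $J$ disjoint from $F$.

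- If $M\in\mathbf P$ is triangular, then $T_{ij}S_{ji}=0$.
- If $M$ is an **M**-matrix, take $u>0$ with $Mu>0$. Then $S$ and $T$ are **M**-matrices with $Su_F>0$ and $Tu_F>0$, whence $0\leqslant T_{ij}S_{ji}\leqslant T_{ii}S_{jj}$. The remaining inequality follows by transposition.
- If $M\in\mathbf P$ is tridiagonal and $T_{ij}S_{ji}\neq0$, then $I$ and $J$ contain all the indices between $i$ and $j$, so that $S$ and $T$ have the same off-diagonal entries. Swapping the parts of $I$ and $J$ located on one side of $F$ shows that $T_{ii}S_{jj}-T_{ij}S_{ji}$ and $T_{jj}S_{ii}-T_{ij}S_{ji}$ are determinants of Schur complements, hence are positive.

The next proposition shows that the condition $\beta=1$ is not covered by the handicap theory.

> **Proposition 3.3 ($\beta=1$ with a large optimized handicap)** *For every integer $g\geqslant2$, there is an integer **P**-matrix $M$ of order $10$, with entries at most $g^5$ in absolute value, such that $\beta(M)=1$ and $1+4\kappa^\star(M)\geqslant g/3$.*

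PROOF. Let $k:=g^5$ and group the indices in five blocks $(a_t,b_t)$, with $t$ taken modulo 5. The diagonal blocks of $M$ are $B:=\begin{pmatrix}1&-k\\k&1\end{pmatrix}$. Its other nonzero entries are $M_{a_{t+1}b_t}=-g$.

The digraph of $M$ has five cycles of length 2 and one Hamiltonian cycle. Hence $\det M=(1+k^2)^5+(gk)^5$, and every other principal minor equals $(1+k^2)^f$, where $f$ is the number of blocks contained in its index set. So $M\in\mathbf P$.

Suppose that $i$ and $j$ are in different blocks. The absolute value of the ratio in (3.1) is

$$\frac{|\det M_{(J_0\cup\{i\})(J_0\cup\{j\})}|}{\det M_{(J\triangle\{i\})(J\triangle\{i\})}}\cdot\frac{|\det M_{(I_0\cup\{j\})(I_0\cup\{i\})}|}{\det M_{(I\triangle\{j\})(I\triangle\{j\})}},$$

where $I_0:=I\setminus F$ and $J_0:=J\setminus F$. There is a single simple path from $j$ to $i$ and a single one from $i$ to $j$, and together they form the Hamiltonian cycle. If it is nonzero, each numerator is the absolute weight of one of these paths times the principal minor on the unused indices of $J_0$ (resp. $I_0$). Each of the three blocks containing neither $i$ nor $j$ lies on one of the paths. It then contributes a factor $1+k^2$ to the corresponding denominator, and none to that principal minor. The ratio is thus at most $(gk)^5/(1+k^2)^3<1$.

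Suppose now that $F$ is a block, disjoint from $J$. Then $M^J_{FF}=B$, except for $J=F^c$, in which case the entry $-k$ becomes $-k-\eta/k$ with $\eta:=(gk)^5/(1+k^2)^4<1$. Hence $0<-T_{ij}S_{ji}\leqslant k^2+1\leqslant\min(\det S,\det T)$. We have shown that $\beta(M)=1$.

Finally, let $\kappa:=\kappa(\Theta M)$ with $\Theta=\operatorname{Diag}\theta$. Testing the vector $(1,g/2)$ on $(b_t,a_{t+1})$ and the vector $(1,-1)$ on $(a_t,b_t)$ gives

$$\theta_{a_{t+1}}\,g^2/4\leqslant(1+4\kappa)\,\theta_{b_t}\qquad\text{and}\qquad\theta_{b_t}(k-1)\leqslant(1+4\kappa)\,\theta_{a_t}(k+1).$$

The product of these ten inequalities yields $(1+4\kappa)^2\geqslant g^2/8$. □

## 4 A transitivity property

In this section, $M\in\mathbf P$ and $\beta:=\beta(M)$. Interior point methods solve linear systems whose inverse matrix is

$$R(d):=(M+\operatorname{Diag}d)^{-1},$$

for some vector $d>0$, whose components we call *slopes*. Apply lemma 2.1 with $A=F^c$ and $\delta=d_A$. For $F=\{i\}$, it gives $0<d_iR_{ii}(d)<1$. For $F=\{i,j\}$, it gives $R(d)_{FF}=(Z+\operatorname{Diag}d_F)^{-1}$, so that

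$$|R_{ij}(d)|=\frac{|Z_{ij}|}{\det Z+d_iZ_{jj}+d_jZ_{ii}+d_id_j}, \tag{4.1}$$

where $Z\in\mathbf P$ depends neither on $d_i$ nor on $d_j$.

The off-diagonal entries of $R(d)$ can be very large. The next lemma bounds a round trip between two indices, even when its two halves use unrelated slopes.

> **Lemma 4.1 (round trip)** *Let $i\neq j$ and let $d,d'>0$ satisfy $d_i=d'_i$. Then*
> $$d_i\,(d_j+d'_j)\,|R_{ij}(d)|\,|R_{ji}(d')|\leqslant\beta .$$

PROOF. Let $b:=d_i$, and let $T$ and $S$ be the matrices $Z$ associated with $d$ and $d'$. Each of the four inequalities (3.2) is affine in the minors of $T$ and affine in the minors of $S$. By lemma 2.1, they therefore hold for the present $T$ and $S$. The product of the two denominators (4.1) is

$$\big[d_j(T_{ii}+b)+(\det T+bT_{jj})\big]\,\big[d'_j(S_{ii}+b)+(\det S+bS_{jj})\big].$$

It is at least

$$b\,d_j\,(T_{ii}S_{jj}+\det S)+b\,d'_j\,(T_{jj}S_{ii}+\det T)\ \geqslant\ b\,(d_j+d'_j)\,|T_{ij}S_{ji}|/\beta.\qquad\square$$

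For $a,b>0$, we measure the worst-case influence of the index $i$ with slope $a$ on the index $j$ with slope $b$ by

$$\Gamma_{ji}(b,a):=\sup\{b\,|R_{ji}(d)|:\ d>0,\ d_j=b,\ d_i=a\}\quad(j\neq i),\qquad\Gamma_{ii}(b,a):=\min(1,b/a).$$

These numbers are finite by (4.1) and lemma 2.1. As a function of $d_i$ or of $d_j$ alone, (4.1) has the form $s\mapsto c_1/(s+c_2)$ with $c_2>0$. Hence, for all $i$ and $j$, equal or not,

$$\min(1,c/b)\,\Gamma_{ji}(b,a)\leqslant\Gamma_{ji}(c,a)\qquad\text{and}\qquad\Gamma_{ji}(c,b)\,\min(1,b/a)\leqslant\Gamma_{ji}(c,a). \tag{4.2}$$

The next proposition is the key step. If $i$ influences $j$ for some slopes, and $j$ influences $l$ for other slopes, the slope of $j$ being the same, then $i$ influences $l$ for a single vector of slopes.

> **Proposition 4.2 (transitivity)** *For all indices $i$, $j$, $l$ and all $a,b,c>0$,*
> $$\Gamma_{lj}(c,b)\,\Gamma_{ji}(b,a)\leqslant8n^2\beta\;\Gamma_{li}(c,a).$$

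PROOF. If $j=i$ or $j=l$, use (4.2). If $l=i\neq j$, lemma 4.1 bounds the left-hand side by $\beta c/(a+c)\leqslant\beta\,\Gamma_{ii}(c,a)$.

Assume now that the three indices are distinct. Let $d,d'>0$ satisfy $d_i=a$, $d_j=d'_j=b$, and $d'_l=c$. Set $\gamma:=\Gamma_{li}(c,a)/c$. This number bounds $|R_{li}|$ for all the slope vectors whose $i$th component is $a$ and whose $l$th component is $c$. We have to show that $b\,|R_{lj}(d')R_{ji}(d)|\leqslant8n^2\beta\gamma$.

1) *Bringing $d'$ closer to $d$.* As long as there is an index $h\notin\{j,l\}$ with $d'_h\neq d_h$ such that replacing $d'_h$ by $d_h$ changes $R_{lj}(d')$ by at most $|R_{lj}(d')|/(2n)$, make this replacement. Fewer than $n$ replacements occur, so $|R_{lj}(d')|$ keeps at least half of its value. With the final $d'$, write $R:=R(d)$ and $R':=R(d')$. It suffices to prove

$$b\,|R'_{lj}R_{ji}|\leqslant4n^2\beta\gamma. \tag{4.3}$$

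Let $\delta:=d'-d$ and $H:=\{h\notin\{j,l\}:\delta_h\neq0\}$. Let $R^h$ be the inverse matrix obtained by replacing $d'_h$ by $d_h$ in $d'$. The resolvent identity gives

$$R-R'=R\,(\operatorname{Diag}\delta)\,R'\qquad\text{and}\qquad R^h_{lk}-R'_{lk}=\delta_hR^h_{lh}R'_{hk}\quad\text{for all }k. \tag{4.4}$$

Since no further replacement is possible,

$$|R'_{lj}|\leqslant2n\,|\delta_hR^h_{lh}R'_{hj}|\qquad\text{for } h\in H. \tag{4.5}$$

By lemma 4.1,

$$b\,|R_{jh}\,\delta_h\,R'_{hj}|\leqslant\beta\qquad\text{for } h\neq j. \tag{4.6}$$

2) *The case $i\in H$.* By (4.5) and (4.6) with $h=i$, one gets $b\,|R'_{lj}R_{ji}|\leqslant2n\beta\,|R^i_{li}|\leqslant2n\beta\gamma$.

3) *The case $i\notin H$.* Then $d'_i=a$. Since $\delta_j=0$, the first identity in (4.4) yields

$$b\,R'_{lj}R_{ji}=b\,R'_{lj}R'_{ji}+\sum_{h\in H\cup\{l\}}b\,R'_{lj}R_{jh}\,\delta_h\,R'_{hi}.$$

To bound the first term, let $R''$ be obtained by replacing $d'_j=b$ by $2b$. Then $R'_{li}-R''_{li}=bR''_{lj}R'_{ji}$, and $|R''_{lj}|\geqslant|R'_{lj}|/2$ by (4.1). So this term is at most $2|R'_{li}-R''_{li}|\leqslant4\gamma$ in absolute value.

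By (4.6), the term $h=l$ is at most $\beta|R'_{li}|\leqslant\beta\gamma$ in absolute value. For $h\in H$,

$$\begin{aligned}b\,|R'_{lj}R_{jh}\delta_hR'_{hi}|&\leqslant2n\;b\,|R_{jh}\delta_hR'_{hj}|\;|\delta_hR^h_{lh}R'_{hi}|&&[(4.5)]\\&\leqslant2n\beta\,|R^h_{li}-R'_{li}|&&[(4.6),\ (4.4)]\\&\leqslant4n\beta\gamma .\end{aligned}$$

Since $|H|\leqslant n-3$, these bounds add up to at most $4n^2\beta\gamma$, which is (4.3). □

> **Corollary 4.3 (slope-dependent weights)** *Suppose that $M$ is an integer **P**-matrix whose minors are at most $\Delta$ in absolute value. Then there are functions $\tau_1,\dots,\tau_n$ on $(0,\infty)$ such that, for all $b,c>0$, all $d>0$, and all $i\neq j$,*
> $$\sqrt b\leqslant\tau_j(b)\leqslant\Delta^2\sqrt b,\qquad\tau_j(c)\geqslant\min(1,c/b)\,\tau_j(b), \tag{4.7}$$
> $$d_j\,|R_{ji}(d)|\,\tau_i(d_i)\leqslant8n^2\beta\;\tau_j(d_j). \tag{4.8}$$

PROOF. Set $\tau_j(b):=\sup\{\Gamma_{ji}(b,a)\sqrt a:\ i\in[\![1,n]\!],\ a>0\}$. The supremum over $a$ for $i=j$ is $\sqrt b$. For $i\neq j$, lemma 2.1 gives $|Z_{ji}|\leqslant\Delta$ and $\det Z\geqslant1/\Delta$. The denominator in (4.1) is then at least $2\sqrt{ab/\Delta}$, whence $\Gamma_{ji}(b,a)\sqrt a\leqslant\Delta^2\sqrt b$. The second part of (4.7) follows from (4.2), and (4.8) from proposition 4.2. □

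## 5 A polynomial algorithm

We use a potential reduction method in the style of [13; 1992]. The products $x_lw_l$ are replaced by measures adapted to the functions $\tau_l$. These functions are unknown, so the algorithm keeps lower estimates of their values, raises one of them whenever a direction is too long, and restarts. Improving a scaling after each failure of an interior point method is the strategy of [7; 2026]. Weights derived from products of entries of the inverse Newton matrix appear in [14; 2026], which builds on [17; 1997]. Here, the weight of an index is a function of its own slope, and is valid whatever the other slopes are.

**Constants.** Let $M\in\mathbf P$ and $q$ be integer, with entries at most $\nu$ in absolute value. Then $\Delta:=(n\nu)^n$ bounds the minors of $(M\ \ q)$. Since $Mu>0$ for some $u>0$ [6], linear programming provides in polynomial time a rational point $x^0$ such that $x^0$ and $w^0:=Mx^0+q$ have all their components $\geqslant1$. Let $L\geqslant\max(n,14)$ be the least integer such that $U:=2^L$ is at least $\Delta^3$, $\|x^0\|_\infty$, and $\|w^0\|_\infty$. This integer is polynomially bounded in the input size. Given an integer guess $\bar\beta\geqslant1$, set

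$$m:=27nL,\qquad C:=25(2m+1),\qquad K:=64\,C^2n^2\bar\beta,\qquad\delta:=\frac1{144\,n\,(C^3K)^2}.$$

Note that $2m+1\leqslant U$ and $2n\leqslant U$.

**The potential.** The algorithm keeps weights $t_{lk}$, for $l\in[\![1,n]\!]$ and $k\in[\![-m,m]\!]$, that satisfy

$$2^k\leqslant t_{lk}\leqslant U2^k\qquad\text{and}\qquad t_{lk}\leqslant t_{l,k+1}\leqslant4\,t_{lk}\quad(k<m). \tag{5.1}$$

At a point with $x>0$ and $w>0$, define

$$\varphi_l:=\sum_k\frac{t_{lk}}{w_l+4^kx_l},\qquad a_l:=\sum_k\frac{4^kt_{lk}}{(w_l+4^kx_l)^2},\qquad b_l:=\sum_k\frac{t_{lk}}{(w_l+4^kx_l)^2},$$

$$d_l:=\frac{a_l}{b_l},\qquad\mu_l:=\frac1{\varphi_l},\qquad\sigma:=\sum_l\mu_l,\qquad\Psi:=2n\log\sigma-\sum_l\log\mu_l .$$

Observe that $a_lx_l+b_lw_l=\varphi_l$. The *level* of $l$ is the integer $k_l$ such that $4^{k_l}\leqslant w_l/x_l<4^{k_l+1}$. We write $t_l:=t_{lk_l}$ and $\mu_{\min}:=\min_l\mu_l$.

**The algorithm.** Start with $t_{lk}:=2^k$ and $x:=x^0$, and repeat the following steps.

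1. If $\|\min(x,w)\|_\infty\leqslant U^{-3}$, return the node $x^{(I(x))}$.
2. If $\mu_{\min}\leqslant\sigma/(4n)$, let $i$ minimize $\mu_i$ and set $s:=\delta$. Otherwise, let $i$ maximize $\mu_i$ and set $s:=-\delta\mu_{\min}/\mu_i$.
3. If $d_j|R_{ji}(d)|\,t_i>Kt_j$ for some $j\neq i$, choose one such $j$ and set, simultaneously for all $k$,
$$t_{jk}:=\max\big(t_{jk},\ 2t_j\min(1,4^{k-k_j})\big).$$
Then *abort* if some $t_{jk}$ exceeds $U2^k$, and otherwise *restart* at step 1 with $x:=x^0$.
4. If there is no such $j$, add to $x$ the vector $\xi:=s\,(\varphi_i/b_i)\,R(d)\,e^i$, where $e^i$ is the $i$th unit vector. Round the components of the result to the nearest multiples of the largest power of 2 not exceeding $\delta\,4^{-m}/(200n^2\nu)$.

> **Proposition 5.1 (behavior of the algorithm)** *For any integer **P**-matrix $M$, any integer $q$, and any $\bar\beta$, the algorithm stops after $O(\bar\beta^2n^{18}L^{13})$ iterations, each of which takes a time polynomial in the input size and $\log\bar\beta$. It either aborts or returns the solution to $\mathrm{LCP}(M,q)$. It does not abort if $\bar\beta\geqslant\beta(M)$.*

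PROOF. The update of step 3 preserves (5.1) as long as the algorithm does not abort. We show by induction that, between two restarts, the iterates satisfy

$$x>0,\qquad w>0,\qquad\Psi\leqslant6n\log U. \tag{5.2}$$

1) *The stopping test is valid.* Let $(x^*,w^*)$ be the solution. The number $\min(x_l,w_l)=\min(x_l,w_l)-\min(x^*_l,w^*_l)$ lies between $x_l-x^*_l$ and $w_l-w^*_l$. Hence $\min(x,w)=Q(x-x^*)$, where each row of $Q$ is a convex combination of the corresponding rows of the identity and of $M$. By multilinearity, $\det Q\geqslant1$ and the cofactors of $Q$ are at most $\Delta$ in absolute value. Therefore

$$\|(x,w)-(x^*,w^*)\|_\infty\leqslant U\,\|\min(x,w)\|_\infty. \tag{5.3}$$

By Cramer's rule, the nonzero components of $x^*$ and $w^*$ lie in $[1/U,U]$. If the test of step 1 is passed, $I(x)$ thus contains the support of $x^*$ and avoids that of $w^*$, so that $x^{(I(x))}=x^*$.

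2) *The levels are in $[\![-m,m]\!]$.* From (5.1) and $w_l+4^kx_l\geqslant2^{k+1}\sqrt{x_lw_l}$, we get

$$U^{-2}\min(x_l,w_l)\leqslant\mu_l\leqslant2^{-k}w_l+2^kx_l\qquad\text{for all }k\in[\![-m,m]\!]. \tag{5.4}$$

At $x^0$, this gives $U^{-2}\leqslant\mu_l\leqslant2U$ and $\sigma\leqslant U^2$, hence (5.2).

Consider now an iterate satisfying (5.2) that fails the test of step 1. Then $\sigma\geqslant U^{-5}$ by (5.4). Since $\Psi\geqslant n\log\sigma$, we have $\sigma\leqslant U^6$, so that $x_l,w_l\leqslant U^{10}$ by (5.3) and (5.4). Since $\Psi\geqslant(n+1)\log\sigma-\log\mu_l$, we have $\mu_l\geqslant U^{-16n}$. Now (5.4) with $k=\pm m$ and $2^m=U^{27n}$ gives

$$4^{-m}\leqslant2^{-m}U^{-17n}\leqslant x_l,\,w_l\leqslant U^{10}. \tag{5.5}$$

In particular $4^{-m}\leqslant w_l/x_l\leqslant4^m$, so that $t_l$ is well defined.

3) *Local estimates.* By (5.1), each term of $\varphi_l$ is at most $4t_l/w_l$. The terms $k=k_l$ of $\varphi_l$, $a_lx_l$, and $b_lw_l$ are at least $1/2$, $4/25$, and $1/4$ times $t_l/w_l$ respectively. Hence

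$$\frac{\mu_l}2\leqslant\frac{w_l}{t_l}\leqslant\frac{C\mu_l}2,\qquad\frac{\varphi_l}C\leqslant a_lx_l,\ b_lw_l\leqslant\varphi_l,\qquad\frac1C\leqslant\frac{d_lx_l}{w_l}\leqslant C. \tag{5.6}$$

4) *Step 4 decreases the potential.* Let $\omega:=M\xi$ and $\varepsilon:=\delta C^3K\leqslant1/4$. By the definition of $\xi$,

$$a_i\xi_i+b_i\omega_i=s\varphi_i\qquad\text{and}\qquad a_j\xi_j+b_j\omega_j=0\quad\text{for }j\neq i. \tag{5.7}$$

For $j\neq i$, use the failure of the test of step 3, then (5.6), and finally $|s|\mu_i=\delta\mu_{\min}\leqslant\delta\mu_j$:

$$|\omega_j|=d_j|\xi_j|\leqslant|s|\,Cw_i\,\frac{Kt_j}{t_i}\leqslant|s|\,C^2K\,\frac{\mu_i}{\mu_j}\,w_j\leqslant\delta C^2K\,w_j .$$

Since $0<d_iR_{ii}(d)<1$, both $|\omega_i|$ and $d_i|\xi_i|$ are at most $|s|\varphi_i/b_i\leqslant\delta Cw_i$. With the last part of (5.6), we get $|\xi_l|\leqslant\varepsilon x_l$ and $|\omega_l|\leqslant\varepsilon w_l$ for all $l$. So $x+\xi>0$ and $w+\omega>0$.

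Each denominator in $\varphi_l$ has a relative variation $\rho$ with $|\rho|\leqslant\varepsilon$. Moreover $0\leqslant(1+\rho)^{-1}-1+\rho\leqslant2\rho^2$ when $|\rho|\leqslant1/2$. Set $s_i:=s$ and $s_l:=0$ for $l\neq i$. By (5.7), $\varphi_l$ is multiplied by $1+\rho_l$, with $0\leqslant\rho_l+s_l\leqslant2\varepsilon^2$, hence $|\rho_l|\leqslant2\varepsilon$. So $\mu_l$ increases by at most $\mu_l(s_l+8\varepsilon^2)$, and $-\log\mu_l$ by at most $-s_l+2\varepsilon^2$. The variation of $\Psi$ is therefore at most

$$s\left(\frac{2n\mu_i}\sigma-1\right)+18n\varepsilon^2 .$$

In the first case of step 2, the first term is at most $-\delta/2$. In the second case $n\mu_i\geqslant\sigma$, so that it is at most $-\delta n\mu_{\min}/\sigma\leqslant-\delta/4$. The second term equals $\delta/8$.

By (5.5), the rounding changes each $x_l$ and $w_l$ by a relative amount of at most $\delta/(100n)$. The same then holds for $\mu_l$, which is increasing and positively homogeneous in $(x_l,w_l)$. So the rounding adds at most $\delta/25$ to $\Psi$. Altogether $\Psi$ decreases by at least $\delta/16$, and (5.2) is preserved.

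5) *Counting.* Until the algorithm stops, $\Psi\geqslant n\log\sigma\geqslant-5n\log U$. There are thus $O(nL/\delta)$ iterations between two restarts. Each restart doubles the weight $t_j$, so that there are at most $n(2m+1)L$ restarts by (5.1). Since $1/\delta=O(\bar\beta^2n^{15}L^{10})$, the bound on the number of iterations follows. The weights are powers of 2 bounded by (5.1), and the iterates are rounded and bounded by (5.5). Each iteration can therefore be carried out in exact rational arithmetic in the claimed time.

6) *No abortion when $\bar\beta\geqslant\beta(M)$.* We show that $t_{lk}\leqslant\tau_l(4^k)$ throughout, where the $\tau_l$'s are given by corollary 4.3. This suffices, since $\tau_l(4^k)\leqslant U2^k$. The inequality holds initially by (4.7).

Suppose that it holds when step 3 selects $j$. By (5.6), $d_l/4^{k_l}\in[1/C,4C]$. Hence (4.7) gives $t_i\leqslant C\tau_i(d_i)$ and $\tau_j(d_j)\leqslant4C\tau_j(4^{k_j})$. With (4.8),

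$$Kt_j<d_j|R_{ji}(d)|\,t_i\leqslant32\,C^2n^2\bar\beta\;\tau_j(4^{k_j})=\frac K2\,\tau_j(4^{k_j}).$$

So $2t_j\leqslant\tau_j(4^{k_j})$, and (4.7) yields $2t_j\min(1,4^{k-k_j})\leqslant\tau_j(4^k)$ for all $k$. □

We can now state the main result.

> **Theorem 5.2 (complexity in terms of $\beta$)** *There is a deterministic algorithm that, given an integer **P**-matrix $M$ and an integer vector $q$, computes the exact solution to $\mathrm{LCP}(M,q)$ in a time bounded by $\beta(M)^2$ times a polynomial in the input size. It does not need to know $\beta(M)$.*

PROOF. Run the above algorithm with $\bar\beta=1,2,4,\dots$ until it does not abort. By proposition 5.1, this happens with $\bar\beta<2\beta(M)$. The entries of the transforms of $M$ are, up to sign, quotients of minors, so that $\log\beta(M)=O(\log\Delta)$ is polynomially bounded. □

> **Corollary 5.3 (no 2-cycle and no 3-cycle imply polynomial solvability)** *Consider the nondegenerate integer matrices $M$ such that the damped Newton-min algorithm has no cycle of length $2$ or $3$, whatever the signed scaling of $M$, the real vector $q$, and the stepsize $\alpha\in(0,1]$. For these matrices and any integer $q$, $\mathrm{LCP}(M,q)$ is solvable in polynomial time. The same holds for the integer **P**-matrices satisfying condition (ii) or (iii) of theorem 3.2.*

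PROOF. The absence of 2-cycles for $\alpha=1$ gives $M\in\mathbf P$, by the characterization of [3, 4] recalled in the introduction. Then $\beta(M)=1$ by theorem 3.2, and theorem 5.2 applies. □

With $\bar\beta=1$, proposition 5.1 also provides an alternative that holds for every integer **P**-matrix. In polynomial time, one either solves $\mathrm{LCP}(M,q)$ or correctly concludes that the damped Newton-min algorithm has a 3-cycle for some signed scaling of $M$ and some right-hand side.

## 6 Discussion and perspectives

The conditions given in [3] for avoiding one particular 3-cycle are disjunctive. Theorem 3.2 shows that this feature disappears for narrow cycles when damping and signed scalings are allowed. The class is then described by the single family of inequalities $M^J_{ij}M^I_{ji}\leqslant M^J_{ii}M^I_{jj}$, with $i,j\notin I\triangle J$, so that its recognition is in co-NP.

We have not decided whether $\mathrm{LCP}(M,q)$ is polynomially solvable on the class **NM** of [3], for which only the plain algorithm on the given matrix is required to converge. Both of our additional assumptions are used in the implication $(iii)\Rightarrow(i)$ of theorem 3.2. The choice of the orthant makes the indices of the cycle infeasible at the right nodes. The damping and the row scaling keep each of them from being exchanged one step too early. It would be interesting to know whether the absence of cycles of the plain algorithm on all the orthants bounds $\beta(M)$ by a polynomial in $n$, since theorem 5.2 would then apply.

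Finally, we made no attempt to reduce the exponents in proposition 5.1, and the algorithm is not meant for practical use. We do not know whether the class $\beta=1$ admits a strongly polynomial algorithm.
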